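# One Neuron per Cluster: Specialization Proves the Min–Vidal Conjecture for Polynomial ReLU Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two-layer ReLU networks trained on clustered data average the cluster means, which makes them easy to attack. Min and Vidal (2024) conjectured that a polynomial ReLU of degree $p\ge3$ removes this bias. Gradient flow from random initialization should then approach an explicit, optimally robust classifier with one term per cluster. We prove the conjecture for every real $p>2$, and show that its conclusion fails at $p=2$. With $K$ clusters and small noise, $O(K\log K)$ neurons suffice in every dimension. In high dimension, $O(K)$ neurons suffice, the noise need not be small, and the conclusion holds from a polynomial time onward. The mechanism is neuron specialization: each cluster recruits its own neuron, and the margin then prevents the network from leaving the specialized solution.

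## 1 Introduction

The implicit bias that helps a neural network generalize can also make it fragile. Suppose the data consist of $K$ clusters with orthonormal means $\mu_1,\dots,\mu_K$ and labels $y_1,\dots,y_K\in\{\pm1\}$. A two-layer ReLU network trained on such data is accurate, but perturbations of norm $O(1/\sqrt K)$ fool it [FVBS23]. Its neurons learn the average of the means in each class [LPLL25].

A classifier that keeps the clusters apart does much better. With $\sigma(t)=\max\{t,0\}$ and $p\ge2$, let

$$F^{(p)}(x)=\sum_{k=1}^K y_k\,\sigma(\langle\mu_k,x\rangle)^p .$$

This classifier withstands perturbations of norm nearly $1/\sqrt2$, which is the best possible [MV24, MV25]. Min and Vidal introduced the *polynomial ReLU* (pReLU) network

$$f_\theta(x)=\sum_{j=1}^h v_j\,\frac{\sigma(\langle w_j,x\rangle)^p}{\|w_j\|^{p-1}},\tag{1}$$

and conjectured that ordinary training of this network finds $F^{(p)}$.

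> **Conjecture** ([MV24, Conjecture 1], pReLU case, paraphrased). Let $p\in[3,\bar p)$ for some $\bar p>3$. Suppose the noise and the scale of the random initialization are small enough, and the sample size, width and training time are large enough. Then gradient flow on the exponential or logistic loss gives $\inf_{c>0}\sup_{\|x\|=1}|cf_\theta(x)-F^{(p)}(x)|\ll1$.

Our starting point is the work of Abedsoltan, Boix-Adsera, Kalogiannis and Belkin on neuron specialization in clustered regression [ABKB26]. There, a neuron's correlation with the response is a sum of cubic terms, one for each cluster. Splitting a unit weight vector between two clusters is therefore unstable. Each neuron selects one cluster, and independent selections cover all clusters. A pReLU neuron has an objective of the same form, with the superquadratic power supplied by the activation.

**Main contributions.** We show that, for every $p>2$, gradient flow from random initialization:

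**(a) finds $F^{(p)}$ in every dimension** with $O(K\log K)$ neurons, when the noise is small (Theorem 2). This proves the conjecture with $\bar p=\infty$. The statement is false at $p=2$ (Proposition 3).

**(b) finds $F^{(p)}$ in polynomial time with $O(K)$ neurons** in high dimension (Theorem 1). The noise may be larger than the means, and the clusters may be unbalanced.

**(c) stays close to $F^{(p)}$ at all later times** in both settings. In high dimension the network is thus optimally robust, without adversarial examples, cluster labels or early stopping (Corollary 4).

### 1.1 Discussion

Early specialization alone does not prove the conjecture. In dimension $D$, a random neuron needs time of order $D^{p/2-1}$ to find a cluster, and different clusters are found at widely separated times. Once a cluster is fitted, its gradient almost vanishes, while the unfitted clusters keep pulling on its neuron. If that neuron acquired a second cluster, feature averaging would return. The main step of our proof rules this out.

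The conjecture does not specify an order for its "small enough" and "large enough" clauses. Theorem 2 chooses the noise level last. Theorem 1 allows it to be fixed first, and gives explicit ranges for the other parameters. These include initialization scales down to $e^{-D^c}$ and sample sizes up to $e^{D^c}$, for some $c=c(p)>0$. Neither theorem treats a scale tending to zero, or a sample size tending to infinity, with both the dimension and a positive noise level fixed. We have not optimized the polynomial exponents.

### 1.2 Prior Work

**Feature averaging.** Non-robustness of trained ReLU networks on nearly orthogonal data was proved in [VYS22, FVBS23]. Conjecture 1 of [MV24] also has a case $p=1$, which predicts the averaged classifier. That case was proved in [LPLL25], for a fixed second layer and $D=\Omega(K^{10})$. The same paper obtains robustness by revealing the cluster labels. We treat the pReLU case and use only binary labels.

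**Polynomial activations.** High powers of ReLU were linked to prototypes and robustness by Krotov and Hopfield [KH16, KH18]. In support of their conjecture, Min and Vidal analyzed early alignment on noiseless data [MV24]. The closest result to ours is their later convergence theorem [MV25]. As we understand it, that theorem concerns the squared loss, small noise and a finite time window. It also assumes a non-degeneracy gap at initialization, which random high-dimensional weights do not provide. Our results use random initialization and the losses in the conjecture, and have no final time.

**Neuron specialization.** The specialization theorem of [ABKB26] concerns the early population dynamics of ReLU regression. We borrow its one-cluster principle and its coupon-collector argument. Our high-dimensional proof also orders neurons by their initial correlations and separates them by random gaps. That device comes from work on tensor PCA and teacher–student regression [BGP24, RNWL25]. In our problem the weights diverge, so we must also show that specialization survives for an infinite time.

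**Margin maximization.** We use the monotonicity of the smoothed margin, due to Lyu and Li [LL20]. We also bound the margin through the growth of a few well-placed neurons, an idea used by Telgarsky [T23]. Global margin maximization is known at infinite width under convergence assumptions [CB20]. In our setting, specialization yields a nearly optimal margin at linear width.

### 1.3 Paper Structure

Section 2 fixes notation. Section 3 states the results and sketches the main proofs. Appendix A contains the complete proofs.

## 2 Preliminaries

The means $\mu_1,\dots,\mu_K\in\mathbb R^D$ are orthonormal, and both labels occur among $y_1,\dots,y_K$. For neuron $j$ of the network (1), define its direction, mass and sign by

$$\omega_j=w_j/\|w_j\|,\qquad m_j=\|w_j\|^2,\qquad \zeta_j=\operatorname{sign}v_j .$$

Let $M=\sum_jm_j$ and $b_{jk}=\langle\omega_j,\mu_k\rangle$. We call the pair $(j,k)$ *matched* if $\zeta_j=y_k$.

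**Approximation and specialization.** We track two quantities:

$$\mathcal E=\sup_{\|x\|=1}\Big|\frac KMf_\theta(x)-F^{(p)}(x)\Big|,\qquad \mathcal S=\sum_{j=1}^h\frac{m_j}M\min_{k:\,y_k=\zeta_j}\|\omega_j-\mu_k\| .$$

The first bounds the error in the conjecture. The second is small when almost all the mass lies on neurons that point at a single mean.

## 3 Theory

Theorem 1 is quantitative and concerns high dimension. Theorem 2 holds in every dimension. Both proofs follow the flow until the margin is nearly optimal, and then conclude in the same way.

### 3.1 Linear Width Suffices in High Dimension

> **Data Setting 1 — Orthonormal Gaussian mixture.** The indices $1,\dots,n$ are partitioned into sets $I_k$ of sizes $N_k\ge1$, and $\pi_k=N_k/n$. For $i\in I_k$, the input is $x_i=\mu_k+\xi_i$ and the label is $y_k$. The vectors $\xi_i\sim\mathcal N(0,\alpha^2I_D/D)$ are independent.

> **Training Setup 1 — Gradient flow.** Let $\ell(q)=e^{-q}$ or $\ell(q)=\log(1+e^{-q})$. For $i\in I_k$, put $q_i=y_kf_\theta(x_i)$. Both layers of (1) follow gradient flow on $\frac1n\sum_i\ell(q_i)$.

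> **Initialization 1 — Random balanced weights.** Given scales $\varepsilon_j>0$, set $w_j(0)=\varepsilon_j\omega_j^0$ and $v_j(0)=\varepsilon_j\zeta_j$. The directions $\omega_j^0$ are uniform on the sphere and the signs $\zeta_j$ are uniform. All are independent of each other and of the data.

The data model, the losses and the balanced form of the initialization are those of [MV24]. Averaging the loss only rescales time. Sampling from the mixture is covered by conditioning on the $N_k$, and Gaussian first-layer weights are covered by conditioning on their norms.

**Theorem 1 (Specialization at linear width).** *For every $p>2$ there is a constant $C$ with the following property. Under Data Setting 1, Training Setup 1 and Initialization 1, let $\Gamma\ge C$ and $D\ge\Gamma^C$. Suppose that*

$$\max\Big\{\alpha,\ h,\ \log n,\ \max_k\pi_k^{-1}\Big\}\le\Gamma,\qquad h\ge32K,\qquad \min_kN_k\ge D^{p+2},\qquad e^{-\Gamma}\le\varepsilon_j\le D^{-1/2}.$$

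*Then, with probability at least $1-\Gamma^{-1}-Ke^{-h/128}$, simultaneously for all $t\ge D^{2p}$,*

$$\mathcal E(t)\le\frac{3p\log D}{\log t}+\frac1\Gamma,\qquad\mathcal S(t)\le\frac1\Gamma .$$

One may take $\Gamma=D^{1/C}$, so the number of clusters and the noise level can both grow polynomially with $D$. Any fixed accuracy $\delta\ge2/\Gamma$ is reached by time $D^{O(p/\delta)}$. The width is within a constant factor of one neuron per cluster.

**Proof sketch.** Give each cluster a clock, which runs at a speed equal to its total loss derivative. While a neuron is far from every mean, its $K$ correlations evolve almost independently, each on its own cluster's clock. Since $p>2$, a positive matched correlation blows up at a finite clock reading, determined by its initial value. With high probability these readings are well separated.

When a correlation blows up, the neuron aligns with that mean and grows. This has two effects. First, the cluster is fitted and its clock nearly stops, so no other neuron is spent on it. Second, the neuron's other correlations are reset to nearly zero. It would now need a later reading to reach a second cluster than the unused neurons need. One of those neurons arrives first and stops that clock. The exponential tail of the loss then equalizes the $K$ masses.

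At this point the normalized margin is nearly $1/K$, and a smoothed version of it cannot decrease. Every network with such a margin is close to $F^{(p)}$. See Appendix A.1 for the proof.

### 3.2 The Conjecture Holds in Every Dimension

Now let $D\ge K$ be arbitrary. We take $\varepsilon_j=\varepsilon c_j$, with fixed $c_j>0$.

**Theorem 2 (The pReLU conjecture).** *Fix $p>2$, a width $h$, and cluster sizes with $\max_{k,l}N_k/N_l\le e^{(p-2)/K}$. Under Training Setup 1 and Initialization 1, the following holds with probability at least $1-Ke^{-h/(11K)}$ over the initial directions and signs.*

*For every $\delta>0$ there is $\varepsilon_0>0$ such that, for every $\varepsilon\in(0,\varepsilon_0]$, there are $T<\infty$ and $r_0>0$ for which*

$$\max_i\|\xi_i\|\le r_0\quad\Longrightarrow\quad\mathcal E(t)\le\delta\ \text{ and }\ \mathcal S(t)\le\delta\quad\text{for all }t\ge T.$$

For samples from the uniform mixture, the condition on the $N_k$ holds with probability tending to one as $n\to\infty$. The condition on the $\xi_i$ holds with probability tending to one as $\alpha\to0$. Width $11K\log(K/\eta)$ makes the failure probability of the initialization at most $\eta$.

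**Proof sketch.** On noiseless data, a neuron selects the matched cluster with the largest weighted initial correlation. These selections cover all clusters. The selected neurons force the total mass to grow at nearly the optimal rate, which is possible only if the margin becomes nearly optimal at some finite time. That finite-time statement survives small noise. The margin argument then handles all later times. See Appendix A.2 for the proof.

The range $p>2$ cannot be extended to its endpoint.

**Proposition 3 (Failure at degree two).** *Let $p=2$ and $\xi_i=0$ for all $i$. Suppose some neuron has positive initial correlation with two matched means. Then $\liminf_{t\to\infty}\mathcal E(t)\ge\delta$ for some $\delta>0$ independent of $\varepsilon$.*

If one class has at least two clusters, the hypothesis holds with probability at least $1-(7/8)^h$.

### 3.3 Specialization Yields Optimal Robustness

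The robust error at radius $r$ is the probability that $\min_{\|d\|\le r}y_kf_\theta(\mu_k+\xi+d)\le0$, where $k$ is uniform and $\xi\sim\mathcal N(0,\alpha^2I_D/D)$.

**Corollary 4 (Standard training is optimally robust).** *Fix $p>2$, $\alpha>0$ and $r<1/\sqrt2$. There is $C'=C'(p,\alpha,r)$ such that, on the event of Theorem 1 with $\Gamma\ge C'$, the robust error at radius $r$ is at most $2e^{-D/C'}$ for all $t\ge D^{C'}$.*

The radius cannot be improved. If $y_k\ne y_l$, the midpoint of $\mu_k+\xi$ and $\mu_l+\xi$ is within $1/\sqrt2$ of both points. Every classifier therefore has robust error at least $1/K$ at that radius.

The corollary includes $\alpha=1$. This is the noise level at which [LPLL25] prove that trained ReLU networks fail at radius $O(1/\sqrt K)$.

## A Proofs for Section 3

For both losses, $|\ell'|$ is decreasing and $\log|\ell'|$ is 1-Lipschitz. For $q\ge0$, both $\ell(q)$ and $|\ell'(q)|$ lie in $[e^{-q}/2,\,e^{-q}]$.

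Define the speed and clock of cluster $k$, and the weights of its samples, by

$$R_k=\frac1n\sum_{i\in I_k}|\ell'(q_i)|,\qquad\tau_k(t)=\int_0^tR_k,\qquad\varrho_i=\frac{|\ell'(q_i)|}{nR_k}\quad(i\in I_k).$$

For a unit vector $\omega$, put

$$A_k=\sum_{i\in I_k}\varrho_i\,\sigma(\langle\omega,x_i\rangle)^{p-1},\qquad B_k=\sum_{i\in I_k}\varrho_i\,\sigma(\langle\omega,x_i\rangle)^{p-1}\xi_i,$$

$$\Phi_k=\sum_{i\in I_k}\varrho_i\,\sigma(\langle\omega,x_i\rangle)^p=\langle\omega,\mu_k\rangle A_k+\langle\omega,B_k\rangle .$$

Each neuron is 1-homogeneous in $w_j$ and in $v_j$, so $\|w_j\|^2-v_j^2$ stays equal to zero. Hence $f_\theta(x)=\sum_j\zeta_jm_j\sigma(\langle\omega_j,x\rangle)^p$. Write $P_\omega^\perp=I-\omega\omega^\top$. Differentiating (1) gives

$$d\omega_j=p\sum_k\zeta_jy_k\big[A_k(\mu_k-b_{jk}\omega_j)+P_{\omega_j}^\perp B_k\big]d\tau_k,\qquad d\log m_j=2\sum_k\zeta_jy_k\Phi_k\,d\tau_k,\tag{2}$$

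where $A_k,B_k,\Phi_k$ are evaluated at $\omega_j$.

For $p\ge2$, the vector field is locally Lipschitz in the parameters and the data wherever all $w_j\ne0$. The loss decreases and $|\ell'|\le\ell$, so the $R_k$ are bounded. By (2), the flow exists for all time, no $w_j$ vanishes, and the signs are constant.

### A.1 Proof of Theorem 1

We first deduce the theorem from Lemmas 5–13, which are stated and proved afterwards. Lemmas 7 and 8 contain all the randomness, and we work on the events they describe. Lemmas 9 and 10 describe the dynamics up to a stopping time. Lemmas 11–13 identify the network at that time. Lemmas 5 and 6 handle all later times.

In this subsection, $O(\cdot)$ hides a constant depending only on $p$. We write $\tilde O(X)$ for a scalar or vector of norm at most $\Gamma^{O(1)}X$. The constant $C$ of the theorem is chosen last. The hypotheses imply $K\le\Gamma$ and $\log D\le\Gamma$. Put

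$$\kappa=D^{-\min\{1/4,\ p/2-1\}},\qquad z_{jk}=\sqrt D\,b_{jk},\qquad\nu_k=pD^{1-p/2}\tau_k,\qquad\nu=\sum_k\nu_k .$$

With $G\sim\mathcal N(0,1)$, define

$$g(z)=\mathbb E\,\sigma(z+\alpha G)^{p-1},\qquad H(z)=\int_{\max\{z,1/2\}}^\infty\frac{ds}{g(s)} .$$

For $z\ge1/2$, $H(z)$ is the blow-up time of $z'=g(z)$ started at $z$.

The function $g$ is nondecreasing, and $\sigma(z)^{p-1}\le g(z)\le O((|z|+\Gamma)^{p-1})$, where the lower bound is Jensen's inequality. Hence $H$ is positive, nonincreasing, bounded by $O(1)$ and $O(1)$-Lipschitz. Also $H(z)=O(z^{2-p})$ for $z\ge1/2$. Since $g(\Gamma)\le\Gamma^p$ for large $C$,

$$H(z)-H(z')\ge(z'-z)\Gamma^{-p}\qquad\text{for }1/2\le z\le z'\le\Gamma.\tag{3}$$

Set $\Delta=\Gamma^{-p-7}$. Choose $Z_1$, and then $Z_2\ge2Z_1$, as powers of $\Gamma$ with exponents depending only on $p$, so that

$$Z_1\ge\Gamma^{p+2},\qquad H(Z_1)\le\frac\Delta{8\Gamma},\qquad\iota:=Z_2^{2-p}\le\frac{\Delta}{\Gamma^3g(Z_1)} .\tag{4}$$

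For large $C$, every term $\tilde O(\kappa)$ below is at most $\iota$, and every term $\tilde O(D^{-1/2})$ is less than $\kappa/2$.

Call neuron $j$ *free* before the first time $t_j$ at which $\max_k|z_{jk}|=Z_2$. From $t_j$ on, it is *committed* to a cluster attaining this maximum, with ties broken arbitrarily. Let $M_k$ be the total mass of the neurons committed to $k$.

Let $t_*$ be the first time at which one of the following occurs:

- **(S1)** $M=\Gamma^{10}$.
- **(S2)** $\nu_k=H(3/4)$ for some $k$.
- **(S3)** $|z_{jl}|=Z_2$ for a neuron $j$ committed to a cluster other than $l$.
- **(S4)** $|q_i-q_{i'}|=\kappa$ for two samples of the same cluster.

By Lemmas 7 and 8, all these quantities start below their thresholds. The time $t_*$ is finite, because the clock speeds are bounded below while $M\le\Gamma^{10}$. On $[0,t_*]$ we have $\nu=O(\Gamma)$, and $\varrho_i/\varrho_{i'}\le e^\kappa$ within each cluster.

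**Proof of Theorem 1.** Suppose first that $D^{2p}\le t\le t_*$. Lemmas 10 and 13 give

$$M/K\ge\tfrac12\log t,\qquad|M_k-M/K|\le p\log D+2 .$$

Thus $|KM_k/M-1|\le3p\log D/\log t$. Since $\sum_k\sigma(\langle\mu_k,x\rangle)^p\le1$ for unit $x$, Lemma 10 gives the bound on $\mathcal E$. Lemma 9(d) gives $\mathcal S=\tilde O(D^{-1/2})\le1/\Gamma$.

Now consider $t\ge t_*$. Lemmas 10, 11 and 12 exclude (S4), (S2) and (S3), so $M(t_*)=\Gamma^{10}$. By Lemmas 10 and 13, at time $t_*$,

$$\min_iq_i-\log(2n)\ge\frac MK-p\log D-3-\log(2n)\ge(1-\gamma)\frac MK,\qquad\gamma=O(\Gamma^{-8}).$$

Lemma 5 gives $\min_iq_i\ge(1-\gamma)M/K$ for all $t\ge t_*$. Lemma 7 gives $\vartheta=\tilde O(\kappa)$, so $\gamma+K\vartheta=O(\Gamma^{-8})$. By Lemma 6, both $\mathcal E$ and $\mathcal S$ are $O(\Gamma^{-2})$, and hence at most $1/\Gamma$. ∎

#### A.1.1 A Nearly Optimal Margin Forces Specialization

The two lemmas here are deterministic and hold in every dimension. The first is the argument of [LL20], which we include for completeness.

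**Lemma 5 (The margin persists).** *If $\min_iq_i-\log(2n)\ge\gamma_0M$ at time $t_0$, for some $\gamma_0>0$, then $\min_iq_i\ge\gamma_0M$ at all later times.*

*Proof.* Let $U=\sum_i\ell(q_i)$ and $Q=\ell^{-1}(U)$. Then $Q\le\min_iq_i$, and $Q$ is nondecreasing in time. At $t_0$,

$$U\le ne^{-\min_iq_i}\le\ell\big(\min_iq_i-\log(2n)\big),$$

so $Q\ge\gamma_0M>0$. It suffices to show that $Q/M$ is nondecreasing from then on.

Put $V=\sum_iq_i|\ell'(q_i)|$. The ratio $|\ell'|/\ell$ equals $1$ or $(1-e^{-\ell})/\ell$, so $q|\ell'(q)|/\ell(q)$ is nondecreasing for $q\ge0$. Since every $q_i\ge Q$ and $\sum_i\ell(q_i)=\ell(Q)$, we get $V\ge Q|\ell'(Q)|$.

Homogeneity gives $\langle\theta,-\nabla U\rangle=2V$. By Cauchy–Schwarz,

$$\frac{\dot Q}Q=\frac{\|\nabla U\|^2}{nQ|\ell'(Q)|}\ge\frac{4V}{n\|\theta\|^2}=\frac d{dt}\log\|\theta\|^2 .$$

Finally, $\|\theta\|^2=2M$. ∎

Define

$$\vartheta=\max_k\sup_{\|\omega\|=1}\Big|\frac1{N_k}\sum_{i\in I_k}\sigma(\langle\omega,x_i\rangle)^p-\sigma(\langle\omega,\mu_k\rangle)^p\Big| .$$

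**Lemma 6 (Large margin implies specialization).** *Let $p>2$ and $\gamma\ge0$. Suppose $\min_iq_i\ge(1-\gamma)M/K$ and $\gamma':=\gamma+K\vartheta\le1$. Then $\mathcal S=O(\sqrt{\gamma'})$ and $\mathcal E=O(K^2\sqrt{\gamma'})$.*

*Proof.* Average the margin inequality over $I_k$ and discard the unmatched neurons. This gives

$$(1-\gamma')\frac MK\le\sum_{j:\,\zeta_j=y_k}m_j\sigma(b_{jk})^p .\tag{5}$$

Let $k(j)$ maximize $b_{jk}$ over the matched clusters, and put $\beta_j=\sigma(b_{j,k(j)})$. Since $\sum_kb_{jk}^2\le1$, summing (5) over $k$ gives

$$(1-\gamma')M\le\sum_jm_j\beta_j^{p-2}.$$

We have $1-\beta^{p-2}\ge\min\{1,p-2\}(1-\beta)$ on $[0,1]$, and $\|\omega_j-\mu_{k(j)}\|^2\le4(1-\beta_j)$. Cauchy–Schwarz now yields $\mathcal S=O(\sqrt{\gamma'})$.

Let $M_k'=\sum_{j:k(j)=k}m_j$. The function $\sigma^p$ is $p$-Lipschitz on $[-1,1]$, so (5) implies $M_k'\ge(1-\gamma')M/K-p\mathcal SM$. The $M_k'$ sum to $M$, and therefore

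$$\sum_k|M_k'-M/K|\le2(\gamma'+Kp\mathcal S)M .$$

Replacing each $\omega_j$ by $\mu_{k(j)}$ changes $f_\theta$ by at most $p\mathcal SM$ on the unit sphere. Thus $\mathcal E\le Kp\mathcal S+2K(\gamma'+Kp\mathcal S)$. ∎

#### A.1.2 The Sample and the Initialization

**Lemma 7 (Uniform estimates for each cluster).** *With probability at least $1-1/(2\Gamma)$, the following hold.*

*(a) For all $i$ and $l$, $\|\xi_i\|\le2\Gamma$ and $|\langle\mu_l,\xi_i\rangle|\le\Gamma^2/\sqrt D$.*

*(b) Let $\omega$ be any unit vector, and let $\varrho$ be any probability weights on $I_k$ with ratios at most $e^\kappa$. Put $z=\sqrt D\langle\omega,\mu_k\rangle$ and $W=(1+|z|)/\sqrt D$. Then*

$$A_k=D^{-(p-1)/2}g(z)+\tilde O(\kappa W^{p-1}),\qquad P_\omega^\perp B_k=\tilde O(\kappa D^{-1/2}W^{p-1}),\qquad B_k=\tilde O(D^{-1/2}W^{p-1}).$$

*In particular, $\vartheta=\tilde O(\kappa)$.*

*Proof.* Write $\xi_i=\alpha X_i/\sqrt D$ with $X_i$ standard Gaussian. Outside an event of probability $ne^{-D/2}+2nKe^{-\Gamma^2/2}$, all $\|X_i\|\le2\sqrt D$ and all $|\langle\mu_l,X_i\rangle|\le\Gamma$. This proves (a).

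For (b), note that $\sigma(\langle\omega,x_i\rangle)^{p-1}=W^{p-1}\varphi_\omega(X_i)$, where

$$\varphi_\omega(X)=\sigma\Big(\frac{z+\alpha\langle\omega,X\rangle}{1+|z|}\Big)^{p-1}\le(1+\Gamma|\langle\omega,X\rangle|)^{p-1}.$$

Consider three families of functions, indexed by unit vectors $\omega$ and $u$:

$$\varphi_\omega(X),\qquad\varphi_\omega(X)\langle u,X\rangle,\qquad\varphi_\omega(X)|\langle u,X\rangle| .$$

All have second moments $\tilde O(1)$. The first has mean $g(z)/(1+|z|)^{p-1}$. The second has mean zero when $u\perp\omega$.

Setting these functions to zero outside $\|X\|\le2\sqrt D$ changes their means by $\tilde O(e^{-D/4})$. The truncated functions are bounded by $\tilde O(D^{p/2})$ and are $D^{O(1)}$-Lipschitz in $(\omega,u)$. Apply Hoeffding's inequality on a net of size $\exp(O(D\log D))$. With probability at least $1-e^{-D}$, all empirical averages over all $I_k$ are within

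$$\tilde O(D^{p/2})\sqrt{D\log D/N_k}+D^{-1}=\tilde O(D^{-1/2})$$

of their means.

Since $|N_k\varrho_i-1|\le2\kappa$, passing to the weights $\varrho$ changes the first two averages by at most $2\kappa$ times the first and third, respectively. Taking suprema over $u\perp\omega$, and over all $u$, proves (b).

For the last assertion, take uniform weights and put $b=\langle\omega,\mu_k\rangle$. Then $W\le2$ and

$$D^{-(p-1)/2}g(z)=\mathbb E\,\sigma(b+\alpha G/\sqrt D)^{p-1}=\sigma(b)^{p-1}+\tilde O(D^{-1/2}).$$

Hence $\Phi_k=bA_k+\langle\omega,B_k\rangle=\sigma(b)^p+\tilde O(\kappa)$. ∎

Define the *arrival times* $a_{jk}=H(z_{jk}(0))/\pi_k$.

**Lemma 8 (Coverage and gaps).** *With probability at least $1-1/(2\Gamma)-Ke^{-h/128}$, the following hold.*

*(a) $|z_{jk}(0)|\le\Gamma$ for all $j,k$.*

*(b) Each cluster $k$ has at least $K$ matched neurons with $z_{jk}(0)\ge1$.*

*(c) If $(j,k)\ne(j',k')$ and $z_{jk}(0),z_{j'k'}(0)\ge1/2$, then $|a_{jk}-a_{j'k'}|\ge\Delta$.*

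*Proof.* Part (a) fails with probability at most $2hKe^{-\Gamma^2/2}$.

For large $D$, each neuron qualifies in (b) with probability at least $1/16$, since $\mathbb P(G\ge1)>1/8$. As $h/16\ge2K$, Chernoff's bound gives failure probability at most $e^{-h/128}$ for each cluster.

For (c), the joint density of two distinct variables $z_{jk}(0)$ and $z_{j'k'}(0)$ is at most one, whether or not $j=j'$. By (3), the part of $[1/2,\Gamma]^2$ on which the gap is below $\Delta$ has area at most $2\Gamma^{p+1}\Delta$. There are at most $\Gamma^4/2$ pairs, so the total probability is at most $\Gamma^{-2}$. ∎

#### A.1.3 The Dynamics of a Single Neuron

If neuron $j$ commits to cluster $k$, write $b=b_{jk}$ and define its progress by

$$\lambda_j(t)=p\int_{t_j}^tA_k(\omega_j)\,d\tau_k .$$

Set $\lambda_j=0$ while the neuron is free.

**Lemma 9 (Free and committed neurons).** *The following hold on $[0,t_*]$.*

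*(a) While $j$ is not committed to $l$,*

$$dz_{jl}=\zeta_jy_l\,g(z_{jl})\,d\nu_l-b\,z_{jl}\,d\lambda_j+d\Xi_{jl},\tag{6}$$

*where $\Xi_{jl}$ has total variation $\tilde O(\kappa)$.*

*(b) Such a coordinate satisfies $z_{jl}\ge-Z_1$, and also $z_{jl}\le Z_1$ if $(j,l)$ is unmatched. Thus a neuron commits only to a matched cluster, and with $z_{jk}(t_j)=+Z_2$.*

*(c) After $j$ commits to $k$, we have $b>0$, $\int b\,d\lambda_j\ge(\lambda_j-1)/2$, and $\nu_k(t)-\nu_k(t_j)=O(\iota)$.*

*(d) Always $m_j\le2e^{\lambda_j}/D$. After $j$ commits to $k$,*

$$m_j\|\omega_j-\mu_k\|=\tilde O(D^{-1/2}),\qquad-\tilde O(\kappa)\,d\nu\le d\log m_j\le O(1)\,d\tau_k+\tilde O(\kappa)\,d\nu .$$

*Proof.* We drop the index $j$ except in $t_j$.

*Clusters with small correlation.* Suppose $|z_l|\le Z_2$. Then $W$ and $b_l$ are $\tilde O(D^{-1/2})$, and $g(z_l)=\tilde O(1)$. Substitute Lemma 7 and $p\,d\tau_l=D^{p/2-1}d\nu_l$ into (2). Cluster $l$ contributes

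$$\big[\zeta y_l\,g(z_l)\mu_l+\tilde O(\kappa)\big]d\nu_l\ \text{ to }\sqrt D\,d\omega,\qquad\tilde O(D^{-1})\,d\nu_l\ \text{ to }d\log m.\tag{7}$$

Since $\nu=O(\Gamma)$, this proves (a) and (d) for a free neuron.

*Part (b).* This follows from (6) on any initial time interval where (6) holds with $b\,d\lambda\ge0$. When $z_l\le0$, the drift is at least $-g(0)\,d\nu_l$. Hence $z_l\ge-\Gamma-g(0)H(3/4)-1\ge-Z_1$. For an unmatched coordinate, the drift is nonpositive when $z_l\ge0$, so $z_l\le\Gamma+1$. In particular, (b) holds up to $t_j$, and any commitment is matched and positive.

*The chosen cluster.* Let $b_0=Z_2/\sqrt D$. While $b\ge b_0/2$, we have $z_k\ge\Gamma$ and $W\le2b$. Lemma 7 then gives

$$b^{p-1}/2\le A_k\le O(b^{p-1}).$$

Cluster $k$ therefore contributes

$$\big[\mu_k-b\omega+\tilde O(\kappa D^{-1/2})\big]d\lambda\ \text{ to }d\omega,\qquad\frac2p\big[b+\tilde O(D^{-1/2})\big]d\lambda\ \text{ to }d\log m.\tag{8}$$

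By the definition of $t_*$, every other cluster obeys (7). The means are orthogonal, so the other clusters change $b$ by a total of at most $\tilde O(\kappa D^{-1/2})\le b_0/4$.

When $b\le0.6$, the drift of $b$ from (8) is at least $d\lambda/2$. Thus $b\ge3b_0/4+\lambda/2$ until $b$ first reaches $0.6$, and $b\ge1/2$ afterwards. The condition $b\ge b_0/2$ therefore never fails, and

$$b\ge\tfrac12\min\{1,\ b_0+\lambda\}.\tag{9}$$

This gives the first two claims of (c).

*Mass.* Integrate (7) and (8), using $2/p<1$ and (9). We obtain

$$\frac{\lambda}{2p}-1\le\log\frac m{\varepsilon^2}\le\lambda+\log2 .$$

The upper bound gives $m\le2e^\lambda/D$. The lower bound gives $\lambda=O(\Gamma)$, because $m\le\Gamma^{10}$ and $\varepsilon\ge e^{-\Gamma}$. Now (7) and (8) imply (a), and hence (b), for a committed neuron. The differential bounds in (d) follow from (2), (7) and $0\le\Phi_k\le O(1)$.

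*Clock.* By (9),

$$\nu_k(t)-\nu_k(t_j)=D^{1-p/2}\int\frac{d\lambda}{A_k}\le O(D^{1-p/2})\big(b_0^{2-p}+\lambda\big)=O(Z_2^{2-p})+\tilde O(\kappa)=O(\iota).$$

*Alignment.* Let $\chi=\|\omega-\mu_k\|$, so that $\chi^2=2(1-b)$. The derivative of $\chi$ along $\mu_k-b\omega$ is $-(1+b)\chi/2\le-\chi/2$. All other contributions to $d\omega$ have total variation $\tilde O(D^{-1/2})$. Hence $\chi\le2e^{-\lambda/2}+\tilde O(D^{-1/2})$. Finally,

$$me^{-\lambda/2}=\sqrt m\,\sqrt{me^{-\lambda}}\le\Gamma^5\sqrt{2/D},$$

so $m\chi=\tilde O(D^{-1/2})$. ∎

**Lemma 10 (Outputs and clock speeds).** *On $[0,t_*]$ we have $M=\sum_kM_k+\tilde O(D^{-1})$ and, for $\|x\|\le3\Gamma$,*

$$f_\theta(x)=\sum_ky_kM_k\,\sigma(\langle\mu_k,x\rangle)^p+\tilde O(D^{-1/2}).$$

*Moreover, $q_i=M_k+\tilde O(D^{-1/2})$ for $i\in I_k$. Consequently (S4) does not occur, and*

$$R_k=(1+\tilde O(\kappa))\,\pi_k\,|\ell'(M_k)|.\tag{10}$$

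*Proof.* By Lemma 9(d), the free neurons have total mass at most $2h/D$. Replacing the direction of a neuron committed to $k$ by $\mu_k$ changes its output by at most $p\|x\|^pm_j\|\omega_j-\mu_k\|=\tilde O(D^{-1/2})$. This proves the first two claims. Lemma 7(a) gives the formula for $q_i$. Equation (10) follows because $\log|\ell'|$ is 1-Lipschitz. ∎

#### A.1.4 Matching Neurons to Clusters

Let $(j,l)$ be matched, and apply the chain rule to $H(z_{jl})$ using (6). The function $H$ is constant below $1/2$. Above $1/2$, the term $-bz_{jl}\,d\lambda_j$ can only increase $H$. Thus, on any interval $[t',t]\subseteq[0,t_*]$ in whose interior $j$ is not committed to $l$,

$$H(z_{jl}(t))\ge H(z_{jl}(t'))-\big(\nu_l(t)-\nu_l(t')\big)-O(\iota).\tag{11}$$

If $z_{jl}(0)\ge2/3$, then $z_{jl}>1/2$ for as long as $j$ is free. In that case,

$$H(z_{jl}(t))=H(z_{jl}(0))-\nu_l(t)+O(\iota)\qquad\text{for }t\le\min\{t_j,t_*\}.\tag{12}$$

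The condition $z_{jl}(0)\ge2/3$ is automatic if $H(z_{jl}(t))\le\Delta$ at some $t\le\min\{t_j,t_*\}$. Indeed, (11) and (3) then give

$$H(z_{jl}(0))\le H(3/4)+\Delta+O(\iota)<H(2/3).$$

In particular, suppose $j$ commits to $k$ by time $t_*$. Since $H(Z_2)=O(\iota)\le\Delta$, we have $z_{jk}(0)\ge2/3$. Equation (12) and Lemma 9(c) then give

$$\nu_k(t)/\pi_k=a_{jk}+O(\Gamma\iota)\qquad\text{for all }t\in[t_j,t_*].\tag{13}$$

**Lemma 11 (A cluster uses at most one neuron).** *At most one neuron commits to each cluster during $[0,t_*]$, and (S2) does not occur.*

*Proof.* If two neurons $j,j'$ commit to $k$, then (13) at time $t_*$ gives $|a_{jk}-a_{j'k}|=O(\Gamma\iota)<\Delta$. This contradicts Lemma 8(c).

Consider a time at which no neuron is committed to $k$. At most $K-1$ neurons are then committed, so one of the $K$ neurons from Lemma 8(b) is free. For that neuron, (12) and $H>0$ give $\nu_k\le H(1)+O(\iota)$. By continuity and Lemma 9(c), a bound of the same form holds after a neuron commits to $k$. By (3), $H(1)+O(\iota)<H(3/4)$. ∎

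**Lemma 12 (A neuron uses at most one cluster).** *Event (S3) does not occur.*

*Proof.* Let $j$ commit to $k$ at $t_j\le t_*$. By Lemma 9(b), it suffices to show that $z_{jl}\le Z_1$ on $[t_j,t_*]$ for every matched $l\ne k$.

*Step 1: at $t_j$, the second coordinate is not about to blow up.* We claim that

$$H(z_{jl}(t_j))\ge\Delta/(2\Gamma).$$

Suppose not. Then $z_{jl}(0)\ge2/3$, and (12) gives

$$|\nu_l(t_j)/\pi_l-a_{jl}|\le\Delta/2+O(\Gamma\iota).$$

If another neuron $j'$ has committed to $l$ by time $t_j$, then (13) gives $\nu_l(t_j)/\pi_l=a_{j'l}+O(\Gamma\iota)$. Otherwise $M_l=0$ on $[0,t_j)$, and $M_k=0$ there by Lemma 11. In that case (10) and (13) give

$$\nu_l(t_j)/\pi_l=(1+\tilde O(\kappa))\,\nu_k(t_j)/\pi_k=a_{jk}+O(\Gamma\iota).$$

Both cases contradict Lemma 8(c).

*Step 2: alignment resets the second coordinate.* Let $t'$ be the first time at which $\lambda_j=1+2\log(4Z_1)$, or $t_*$ if that comes earlier. On $[t_j,t']$, Lemma 9(d) gives $M_k=m_j=\tilde O(D^{-1})$. By (10), $d\nu_l\le2\Gamma\,d\nu_k$ on this interval. Lemma 9(c) then gives

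$$\nu_l(t')-\nu_l(t_j)=O(\Gamma\iota).$$

By Step 1, (11) and (4), we have $H(z_{jl})\ge\Delta/(4\Gamma)>H(Z_1)$ on $[t_j,t']$. Thus $z_{jl}\le Z_1$ there.

If $t'=t_*$, we are done. Otherwise $\int_{t_j}^{t'}b\,d\lambda_j\ge\log(4Z_1)$ by Lemma 9(c). Variation of constants in (6), together with (4), gives

$$z_{jl}(t')\le Z_1e^{-\int b\,d\lambda_j}+g(Z_1)\,O(\Gamma\iota)+\tilde O(\kappa)\le\tfrac12 .$$

*Step 3: the clock stops before the coordinate recovers.* For $t\in[t',t_*]$, equations (11), (3) and (4) give

$$H(z_{jl}(t))\ge H(1/2)-H(3/4)-O(\iota)\ge\Gamma^{-p}/4-O(\iota)>H(Z_1).$$

Hence $z_{jl}\le Z_1$ on this interval as well. ∎

**Lemma 13 (The masses grow and equalize).** *For $0<t\le t_*$ and all $k,l$,*

$$M_k(t)\ge\log t-p\log D,\qquad M_k(t)\le M_l(t)+p\log D+1 .$$

*Proof.* By Lemma 9(d) and $M\le\Gamma^{10}$, the masses are almost nondecreasing:

$$M_k(t')\le M_k(t)+\tilde O(\kappa)\qquad\text{for }t'\le t.$$

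Also $\tau_k(t)=O(D^{p/2-1})$, because $\nu_k\le H(3/4)$.

By (10), $R_k\ge e^{-M_k(t)}/(4\Gamma)$ on $[0,t]$. Integrating gives $te^{-M_k(t)}\le O(\Gamma D^{p/2-1})\le D^p$. This is the first inequality.

For the second, put $L=M_l(t)+p\log D$ and suppose $M_k(t)>L$. The single neuron committed to $k$ had mass at most $2/D$ when it committed. So there is a last time $t'<t$ with $M_k(t')=L$. On $[t',t]$ we have $M_k\ge M_l+p\log D-1$, and (10) gives $d\tau_k\le O(\Gamma D^{-p})\,d\tau_l$. Hence $\tau_k(t)-\tau_k(t')=\tilde O(\kappa)$. Lemma 9(d) yields $M_k(t)\le Le^{\tilde O(\kappa)}\le L+1$. ∎

### A.2 Proof of Theorem 2

We first analyze noiseless data, and then add the noise. In this subsection and the next, constants may depend on all fixed quantities, including the initial directions, but not on $\varepsilon$ or $t$.

#### A.2.1 Random Initialization Covers the Clusters

Say that neuron $j$ *selects* $k$ if $(j,k)$ is matched, $b_{jk}(0)>0$, and

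$$\pi_k\,b_{jk}(0)^{p-2}>\pi_l\,\sigma(b_{jl}(0))^{p-2}\qquad\text{for every matched }l\ne k.$$

**Lemma 14 (Coverage).** *With probability at least $1-Ke^{-h/(11K)}$, every cluster is selected by some neuron.*

*Proof.* The correlations $b_{jl}(0)$ are a common positive multiple of independent standard Gaussians $G_l$. Put $s_l=(N_l/\min_kN_k)^{1/(p-2)}\in[1,e^{1/K}]$. Neuron $j$ selects $k$ exactly when $\zeta_j=y_k$ and $s_kG_k$ is positive and largest in its class.

If all $s_l=1$, symmetry shows that this has probability at least $1/(4K)$. In general, the density of $(s_lG_l)_l$ is at least $\prod_ls_l^{-1}\ge1/e$ times the standard Gaussian density. The probability is therefore at least $1/(4eK)\ge1/(11K)$. Independence of the neurons and a union bound finish the proof. ∎

#### A.2.2 The Noiseless Flow Reaches a Nearly Optimal Margin

Suppose $\xi_i=0$ for all $i$, and write $q_k$ for the common margin of cluster $k$. Put $u_j=(m_j/m_j(0))^{p/2}\omega_j$ and $u_{jk}=\langle u_j,\mu_k\rangle$. By (2), the part of $u_j$ orthogonal to the means is constant, and

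$$du_{jk}=p\,\zeta_jy_k\,\|u_j\|^{2-p}\,\sigma(u_{jk})^{p-1}\,d\tau_k .\tag{14}$$

A coordinate that is unmatched, or initially nonpositive, therefore stays in $[-1,1]$.

Let $\tau=\sum_k\tau_k$. By (2), $dM=2\sum_kq_k\,d\tau_k\le2M\,d\tau$. Also $\tau\to\infty$ as $t\to\infty$: otherwise $M$ would be bounded, and the $R_k$ would be bounded below. These facts hold for $p=2$ as well.

**Lemma 15 (Selected neurons force a large margin).** *Let $p>2$, suppose every cluster is selected, and fix $\gamma\in(0,1/4)$. For every small enough $\varepsilon$, there is a finite time $T$ at which the noiseless flow satisfies*

$$\min_kq_k-\log(2n)\ge(1-2\gamma)M/K .$$

*Proof.* Define $t_2$ by $\tau(t_2)=\log^2(1/\varepsilon)$. Let $t_1$ be the first time at which $M=\varepsilon$, or $t_2$ if that comes earlier.

*Step 1: a selected neuron keeps its cluster.* Fix $k$ and a neuron that selects it, and drop the neuron's index. Call $l\ne k$ a *rival* if it is matched and $u_l(0)>0$. For $l=k$ and for each rival, put $\psi_l=u_l^{2-p}$. By (14),

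$$d\psi_l=-p(p-2)\|u\|^{2-p}\,d\tau_l .$$

Selection means that $\psi_k(0)/\pi_k<\psi_l(0)/\pi_l$ for each rival.

On $[0,t_1]$, all margins are at most $\varepsilon$ in absolute value, so $d\tau_l=(1+O(\varepsilon))\pi_l\,d\tau$ for every $l$. Since $\psi_k>0$,

$$\frac{\psi_l(0)-\psi_l}{\pi_l}\le(1+O(\varepsilon))\frac{\psi_k(0)}{\pi_k}.$$

There is thus a constant $\psi_*>0$ such that, for small $\varepsilon$, every rival has $\psi_l\ge2\psi_*$ on $[0,t_1]$.

As long as every rival has $\psi_l\ge\psi_*$, we have $\|u\|^2\le u_k^2+C_0$ for a constant $C_0$. Equation (14) then gives

$$p\,d\tau_k\le(1+C_0/u_k^2)^{p/2-1}\,d\log u_k .$$

The coordinate $u_k$ is nondecreasing, so the factor on the right is $1+O(u_k^{-2})$. Integration yields

$$\log u_k\ge p\tau_k-O(1).\tag{15}$$

Suppose $t_1<t_2$. Then $\tau(t_1)\ge\frac12\log(\varepsilon/M(0))=\frac12\log(1/\varepsilon)-O(1)$. By (15), $u_k(t_1)\ge\varepsilon^{-c}$ for a constant $c>0$. During $[t_1,t_2]$, each $\psi_l$ therefore falls by at most

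$$O\big(\varepsilon^{c(p-2)}\log^2(1/\varepsilon)\big)\le\psi_* .$$

So (15) holds on all of $[0,t_2]$.

*Step 2: the total mass grows quickly.* Some cluster has $\tau_k(t_2)\ge\tau(t_2)/K$. Its neuron has mass $m(0)\|u\|^{2/p}$, so (15) gives

$$\log M(t_2)\ge\frac2K\log^2(1/\varepsilon)-2\log(1/\varepsilon)-O(1).\tag{16}$$

*Step 3: such growth requires a large margin.* Put $q_+=\sigma(\min_kq_k)$ and $\pi_{\min}=\min_k\pi_k$. Then

$$\sum_kR_k\ge\tfrac12\pi_{\min}e^{-q_+},\qquad\sum_kR_k(q_k-q_+)\le\sum_k\pi_ke^{-q_k}\sigma(q_k-q_+)\le e^{-q_+}.$$

Hence $dM/d\tau\le2(q_++2/\pi_{\min})$.

Let $M_\circ=K(4/\pi_{\min}+\log(2n))/\gamma$. Suppose no time in $[0,t_2]$ has both $M\ge M_\circ$ and $q_+\ge(1-\gamma)M/K$. Then $d\log M\le(2-\gamma)\,d\tau/K$ whenever $M\ge M_\circ$. This gives

$$\log M(t_2)\le\log M_\circ+\frac{2-\gamma}K\log^2(1/\varepsilon),$$

which contradicts (16) for small $\varepsilon$.

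So there is a time $T$ with both properties. At that time $\min_kq_k\ge(1-\gamma)M/K$ and $\log(2n)\le\gamma M/K$. ∎

**Proof of Theorem 2.** Work on the event of Lemma 14. Fix $\gamma\in(0,1/4)$, and take $\varepsilon$ and $T$ as in Lemma 15. The flow on $[0,T]$ depends continuously on the data, and $\vartheta\to0$ as $\max_i\|\xi_i\|\to0$. There is therefore $r_0>0$ such that $\max_i\|\xi_i\|\le r_0$ implies

$$K\vartheta\le\gamma,\qquad\min_iq_i(T)-\log(2n)\ge(1-3\gamma)M(T)/K .$$

Lemmas 5 and 6 bound $\mathcal E(t)$ and $\mathcal S(t)$ by $O(K^2\sqrt\gamma)$ for all $t\ge T$, with a constant depending only on $p$. Choose $\gamma$ so that this is at most $\delta$. ∎

### A.3 Proof of Proposition 3

For $p=2$, equation (14) gives $u_{jk}=u_{jk}(0)e^{2\tau_k}$ for every matched, initially positive coordinate. All other coordinates stay in $[-1,1]$, and $m_j=m_j(0)\|u_j\|$. Put $\Lambda=\max_ke^{2\tau_k}$. Then $\Lambda\to\infty$ and $M=O(\varepsilon^2\Lambda)$.

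Consider a time at which $\mathcal E\le1/2$. For every $k$,

$$\frac M{2K}\le q_k\le\sum_{j:\,\zeta_j=y_k}m_j(0)\,\sigma(u_{jk})=O(\varepsilon^2e^{2\tau_k}).$$

In particular, every cluster has a matched positive coordinate, so $M=\Omega(\varepsilon^2\Lambda)$. It follows that $e^{2\tau_k}=\Omega(\Lambda)$ for every $k$.

Let $\mu_1,\mu_2$ be the two means in the hypothesis, and put

$$J=y_1\big[f_\theta(\mu_1+\mu_2)-f_\theta(\mu_1)-f_\theta(\mu_2)\big].$$

The same expression vanishes for $F^{(2)}$. By homogeneity in $x$, $J\le4\mathcal EM/K=O(\mathcal E\varepsilon^2\Lambda)$.

A neuron whose first two coordinates are both matched and positive contributes

$$2m_j(0)\,u_{j1}u_{j2}/\|u_j\|=\Omega(\varepsilon^2\Lambda)$$

to $J$, and at least one such neuron exists. Any other neuron contributes at most $O(m_j\min\{|b_{j1}|,|b_{j2}|\})=O(\varepsilon^2)$ in absolute value. Hence $\mathcal E\ge\Omega(1)-O(1/\Lambda)$. ∎

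### A.4 Proof of Corollary 4

Let $x=\mu_k+\xi+d$ with $\|d\|\le r$. Let $P$ be the projector onto the span of the means, and suppose $\rho:=r+\|P\xi\|<1/\sqrt2$. Put $s_l=\langle\mu_l,\xi+d\rangle$, and let $s_{-k}$ be this vector with entry $k$ removed. Then $|s_k|+\|s_{-k}\|\le\sqrt2\rho<1$. Since $p\ge2$,

$$y_kF^{(p)}(x)\ge(1-|s_k|)^p-\|s_{-k}\|^p\ge(1-\sqrt2\rho)^p .$$

Both $f_\theta$ and $F^{(p)}$ are positively $p$-homogeneous in $x$. Therefore

$$\frac KM\,y_kf_\theta(x)\ge(1-\sqrt2\rho)^p-\mathcal E\,(2+\|\xi\|)^p .$$

The projector $P$ has rank $K\le\Gamma$, and $D\ge\Gamma^C$. For large $C'$, Gaussian concentration gives $\|\xi\|\le2\alpha$ and $\|P\xi\|\le(1/\sqrt2-r)/2$ with probability at least $1-2e^{-D/C'}$. On this event, the right side is positive once $\mathcal E$ is below a constant depending only on $p$, $\alpha$ and $r$. Theorem 1 guarantees this for $\Gamma\ge C'$ and $t\ge D^{C'}$. ∎
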